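\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[paper=a4paper,margin=2.5cm]{geometry}

\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\id{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Gaussian bounds for norms from convex concentration,\\ without log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a centered, square integrable random vector in $\RR^n$ such that
every convex $1$-Lipschitz function of $X$ has variance at most $1$. We show,
with no further assumption, that independent copies $X_1,\dots,X_m$ satisfy
\[
\EE\Vert X_1+\dots+X_m\Vert\leq C\sqrt{m+\log n}\;\EE\Vert\Gamma\Vert
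\]
for every norm, where $\Gamma$ is a standard Gaussian vector and $C$ is
universal. The order is optimal, and was previously known for log-concave
vectors. In fact, up to an error of Euclidean size $O(\sqrt m)$ in $L^2$, the
sum is dominated in the convex order by $C\sqrt{m+\log n}\,\Gamma$. If $X$ is
isotropic and the hypothesis holds in $L^4$, we also prove that
$\EE\Vert\Gamma\Vert\leq C\log(2n)\,\EE\Vert X\Vert$ and that every convex
body containing $X$ has volume at least $c^n$, with constants depending only
on the $L^4$ bound.
\end{abstract}

\section{Introduction}

Two questions are usually asked about the supremum of a process
\[
\sup_{t\in T}\,\langle X,t\rangle ,
\]
where $X$ is a random vector in $\RR^n$ and $T\subset\RR^n$: how large is its
expectation, and how much does it fluctuate? The first is treated by chaining,
the second by concentration of measure. The purpose of this note is to show
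that an answer to the second question, valid for all $T$, already bounds the
expectation by that of the corresponding Gaussian process.

We start with some definitions. Let $\vert\cdot\vert$ be the Euclidean norm,
$B_2^n$ its unit ball, and $\Gamma$ a standard Gaussian vector in $\RR^n$.
A random vector is \emph{isotropic} if it is centered and has identity
covariance. We write $U\preceq M$ for the \emph{convex order}:
$\EE\varphi(U)\leq\EE\varphi(M)$ for all convex $\varphi$. For a square
integrable random vector $X$ we set
\begin{equation}\label{def-sigma}
\sigma(X)=\sup_{K\supset B_2^n}\sqrt{\var\Vert X\Vert_K},
\end{equation}
where $K$ runs over convex bodies, not necessarily symmetric, and
$\Vert\cdot\Vert_K$ is the gauge of $K$. The choice $K=B_2^n$ gives the usual
thin-shell width of $X$. Up to a universal factor, nothing changes if gauges are
replaced by all convex $1$-Lipschitz functions (Lemma~\ref{gauges}). We define
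$\sigma^{(4)}(X)$ in the same way, with the $L^4$ norm of
$\Vert X\Vert_K-\EE\Vert X\Vert_K$ in place of its $L^2$ norm.

A bound on $\sigma(X)$ is a weak form of concentration. If $X$ satisfies a
Poincar\'e inequality with constant $C_P$, even for convex functions only, then
$\sigma(X)^2\leq C_P$. A bound on the variance of Lipschitz functions on a metric
probability space bounds $\sigma$ for all its Lipschitz images in $\RR^n$.
Moreover $\sigma(X+V)\leq\sigma(X)+(\EE\vert V\vert^2)^{1/2}$, whatever the joint
law of $X$ and $V$. So $X$ may be discrete, and it need not have any moment
beyond the second.

Gaussian bounds for all norms are known in two main settings. If the
marginals of $X$ are subgaussian then
$\EE\Vert X\Vert\leq C\,\EE\Vert\Gamma\Vert$ by Talagrand's theorem~\cite{T}, and
even $X\preceq C\Gamma$, see~\cite{vH}. If $X$ is isotropic and log-concave,
chaining loses a factor $n^{1/4}$, as in Bourgain's work~\cite{Bou}. Eldan and
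Lehec~\cite{EL} replaced this factor by $\tau_n\sqrt{\log n}$, where $\tau_n$ is
controlled by the thin-shell widths of \emph{all} isotropic log-concave vectors.
Bizeul and Klartag~\cite{BK} proved the reverse inequality. The sequence
$\tau_n$ is now known to be bounded~\cite{Le}, so that the loss is
$\sqrt{\log n}$ in both directions, see~\cite{Bi}. Recently Brazitikos~\cite{Br}
obtained the factor $\sqrt{m+\log n}$ for sums of $m$ independent isotropic
log-concave vectors, along with finer two-sided estimates. These proofs use
log-concavity in an essential way, to control conditional laws of $X$ given
Gaussian observations. Our main theorem dispenses with it.

\begin{theorem}\label{mainthm}
Let $X_1,\dots,X_m$ be independent, centered, square integrable random vectors
in $\RR^n$, let $S$ be their sum, and put
\[
\sigma_i=\sigma(X_i),\qquad
\kappa^2=\sum_{i=1}^m\sigma_i^2+\log n\,\max_i\sigma_i^2 .
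\]
Then $S=U+V$, where $U$ and $V$ are functions of $S$ satisfying
\begin{equation}\label{decomposition}
U\preceq C\kappa\,\Gamma,\qquad \EE\vert V\vert^2\leq C\sum_{i=1}^m\sigma_i^2 .
\end{equation}
Consequently, for every seminorm on $\RR^n$,
\begin{equation}\label{main-result}
\EE\Vert S\Vert\leq C\kappa\,\EE\Vert\Gamma\Vert .
\end{equation}
Here $C$ is a universal constant.
\end{theorem}

For a single centered vector in dimension $n\geq2$ this reads
\[
\EE\Vert X\Vert\leq C\sqrt{\log n}\;\sigma(X)\,\EE\Vert\Gamma\Vert ,
\]
which is the Eldan--Lehec inequality for an arbitrary law, in terms of the
thin-shell widths of that law alone. For $m\geq\log n$ identically distributed
summands, the dimension disappears from~\eqref{main-result}. Isotropic
log-concave vectors have $\sigma(X)\leq C$ by the solution of the KLS conjecture
(see~\cite{BKL} and the references therein), so the upper bounds recalled above
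are special cases.

\begin{remark}
Theorem~\ref{mainthm} turns a variance bound into a tail bound. Take $m=1$,
$\sigma(X)\leq1$, $n\geq2$ and $\varepsilon\in(0,1)$. Markov's inequality for $V$
gives a set $\Omega$ with $\PP(X\in\Omega)\geq1-\varepsilon$ such that
\[
\PP\Bigl(X\in\Omega,\ \langle X,\theta\rangle\geq
C\bigl(\varepsilon^{-1/2}+t\sqrt{\log n}\bigr)\Bigr)\leq e^{-t^2/2}
\]
for all unit vectors $\theta$ and all $t\geq0$ at once. By the theorem of Hua,
Song and Tudose~\cite{HST}, the vector $U/(C\kappa)$ is even a sum of three
standard Gaussian vectors.
\end{remark}

\begin{remark}
Both terms of $\kappa$ are needed. Let $X_i=a_i\mathcal E_i$, where $a_i>0$ and
the coordinates of the $\mathcal E_i$ are independent symmetric exponential
variables. Then $\sigma_i\leq2a_i$ by the Poincar\'e inequality, whereas
$\EE\vert S\vert\geq c(n\sum a_i^2)^{1/2}$ and
$\EE\Vert S\Vert_\infty\geq\log n\,\max a_i$.

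Nor can~\eqref{def-sigma} be restricted to ellipsoids. Let
$k=\lceil\sqrt n\rceil\geq 2$. By Carath\'eodory's theorem there is a vector $X$
on the sphere of radius $\sqrt n$, with at most $(n+1)^{2k}$ atoms, whose moments
up to degree $2k$ are those of the uniform measure. It is isotropic, it has
subexponential marginals, and $\var\vert AX\vert\leq C\Vert A\Vert_{op}^2$ for all
matrices $A$. Yet for $\Vert x\Vert=\max_y\vert\langle x,y\rangle\vert$, the
maximum being over the atoms, $\EE\Vert X\Vert=n$ and
$\EE\Vert\Gamma\Vert\leq Cn^{3/4}\sqrt{\log n}$.
\end{remark}

For isotropic vectors there is also a bound in the opposite direction.

\begin{theorem}\label{reverse}
Let $X$ be an isotropic random vector in $\RR^n$ with
$\sigma=\sigma^{(4)}(X)<\infty$. Then for every seminorm
\[
\EE\Vert\Gamma\Vert\leq C\,(\sigma\log n+\sigma^3)\,\EE\Vert X\Vert .
\]
\end{theorem}

Thus isotropy and a bound on $\sigma^{(4)}$ determine every expected norm up to
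logarithmic factors. We do not know whether $\log n$ can be lowered to
$\sqrt{\log n}$ here, as it can in the log-concave case.

As applications, we obtain estimates for empirical processes, for random
sections, and for the volume of convex bodies.

\begin{corollary}\label{cor}
Let $X_1,\dots,X_m$ be independent copies of a centered, square integrable
random vector $X$ in $\RR^n$, with $m\geq\log n$. Let $T\subset\RR^n$ be a compact
set containing $0$, and let $w(T)=\EE\sup_{t\in T}\vert\langle\Gamma,t\rangle\vert$.
\begin{itemize}
\item[(i)] For every $1$-Lipschitz function $\phi\colon\RR\to\RR$,
\[
\EE\sup_{t\in T}\Bigl\vert\frac1m\sum_{i=1}^m\phi(\langle X_i,t\rangle)
-\EE\phi(\langle X,t\rangle)\Bigr\vert\leq\frac{C\sigma(X)\,w(T)}{\sqrt m}.
\]
\item[(ii)] If $\EE\vert\langle X,\theta\rangle\vert\geq\eta>0$ for all unit
vectors $\theta$, then
\[
\EE\,\mathrm{diam}\bigl(T\cap\{X_1,\dots,X_m\}^\perp\bigr)
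\leq\frac{C\sigma(X)\,w(T)}{\eta\sqrt m}.
\]
\item[(iii)] If $X$ is isotropic and takes its values in a convex body $K$, then
the volume of $K$ satisfies $\vert K\vert^{1/n}\geq c/\sigma^{(4)}(X)$.
\end{itemize}
\end{corollary}

\begin{remark}
For log-concave vectors, an estimate of type (ii) is proved in~\cite{Br}. For $X$
uniform on $K$, part (iii) is a form of the implication from concentration to
slicing found in~\cite{EK,BN,EL}, and it is superseded by the slicing
theorem~\cite{KL}. The point is that it holds for every measure on $K$, with a
linear dependence on $\sigma^{(4)}$ and no logarithm. This dependence is attained
by the uniform measure on the vertices of a cross-polytope.
\end{remark}

The same method gives a comparison in which the dimension does not appear.

\begin{proposition}\label{weighted}
Let $X=(\xi_1,\dots,\xi_n)$ be centered and square integrable, and let
$g_1,\dots,g_n$ be independent standard Gaussian variables. For all vectors
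$v_1,\dots,v_n$ in a normed space,
\[
\EE\Bigl\Vert\sum_k\xi_kv_k\Bigr\Vert\leq
C\sigma(X)\,\EE\Bigl\Vert\sum_k\sqrt{\log(k+1)}\,g_kv_k\Bigr\Vert .
\]
\end{proposition}

As in~\cite{EL}, we compare $X$ with a martingale of small quadratic variation
and conclude by an argument of Maurey. Our hypothesis provides neither a usable
localization process nor a diffusion with a spectral gap, so the martingale is
built by successive approximation. We project $X+\Gamma$ onto the laws dominated
by the current martingale. The error is the gradient of a convex function, and
concentration forces it to lose most of its $L^2$ norm when $\Gamma$ is averaged
out. This averaging can be paid for by one more conditionally Gaussian increment.

Section 2 contains this construction. Theorems~\ref{mainthm} and~\ref{reverse} and
Proposition~\ref{weighted} are proved in Section 3, and Corollary~\ref{cor} in
Section 4.

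Throughout, $c,C,C',C_0,C_1$ are positive universal constants, and the first three
may change from line to line. For a random vector we write
$\Vert V\Vert_{L^p}=(\EE\vert V\vert^p)^{1/p}$ and $\var V=\EE\vert V-\EE V\vert^2$.
Inequalities between symmetric matrices are in the sense of quadratic forms.
Unless otherwise stated, $\Gamma$ is independent of the other variables, and
probability spaces are enlarged when needed.

\section{The martingale construction}

For $p\in\{2,4\}$ let $s_p(X)$ be the supremum of
$\Vert f(X)-\EE f(X)\Vert_{L^p}$ over all convex $1$-Lipschitz functions $f$. This
quantity does not increase under orthogonal projections, and
$\mathrm{cov}(X)\leq s_2(X)^2\,\id$.

\begin{lemma}\label{gauges}
We have $\sigma(X)\leq s_2(X)\leq17\sigma(X)$ and
$\sigma^{(4)}(X)\leq s_4(X)\leq17\sigma^{(4)}(X)$.
\end{lemma}
\begin{proof}
The gauge of a body containing $B_2^n$ is convex and $1$-Lipschitz. Conversely,
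let $f$ be convex and $1$-Lipschitz with $f(0)=0$. We may assume that
$R=\EE\vert X\vert>0$. For $\vert y\vert=R$ choose a subgradient $u_y$ of $f$ at
$y$, and note that $c_y=\langle y,u_y\rangle-f(y)\in[0,2R]$. The function
\[
N(x)=\sup_{\vert y\vert=R}\ \bigl\{\langle x,u_y\rangle+(4-c_y/R)\vert x\vert\bigr\}
\]
is sublinear and $\vert x\vert\leq N(x)\leq5\vert x\vert$, so $N/5$ is the gauge of
a body containing $B_2^n$. On the sphere of radius $R$ we have $N=f+4R$. As $N-f$
is $6$-Lipschitz,
\[
\vert N(X)-f(X)-4R\vert\leq6\,\bigl\vert\vert X\vert-R\bigr\vert .
\]
Centering at most doubles $L^p$ norms, and the result follows with the constant
$5+12$.
\end{proof}

Call a function $h$ \emph{admissible} if it is convex and has a $1$-Lipschitz
gradient. Such a function need not be Lipschitz, so we shall truncate it. If
$\vert\nabla h\vert\leq\ell$ at some point, then
\[
h_\ell(y)=\inf_z\,\{h(z)+\ell\vert y-z\vert\}
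\]
is finite, convex and $\ell$-Lipschitz. It satisfies $h_\ell\leq h$, and
$h_\ell=h$, $\nabla h_\ell=\nabla h$ on the set $\{\vert\nabla h\vert\leq\ell\}$.
Moving from $y$ by a distance $(\vert\nabla h(y)\vert-\ell)_+$ in the direction
$-\nabla h(y)$ shows that
\begin{equation}\label{gap}
h(y)\geq h_\ell(y)+\tfrac12\bigl(\vert\nabla h(y)\vert-\ell\bigr)_+^2 .
\end{equation}

\begin{lemma}\label{tails}
Let $Y$ be square integrable, let $h$ be admissible, and let $\ell>0$ satisfy
$\ell^2\geq2\EE\vert\nabla h(Y)\vert^2$. Then
\begin{align}
\EE\bigl(\vert\nabla h(Y)\vert^2;\ \vert\nabla h(Y)\vert>2\ell\bigr)
&\leq Cs_2(Y)^2,\label{tail1}\\
\var h(Y)&\leq Cs_4(Y)^2\bigl(\ell^2+s_4(Y)^2\bigr).\label{tail2}
\end{align}
\end{lemma}
\begin{proof}
Let $p\in\{2,4\}$ and $s=s_p(Y)$. Put $b=\EE h_\ell(Y)+2s\ell$ and $K=\{h\leq b\}$.
By Chebyshev's inequality, $h_\ell(Y)\leq b$ with probability at least $3/4$ and
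$h(Y)=h_\ell(Y)$ with probability at least $1/2$. So $\PP(Y\in K)\geq1/4$. Let
\[
a=\vert\nabla h(Y)\vert,\qquad\delta=\mathrm{dist}(Y,K),\qquad
\xi=(b-h_\ell(Y))_+/\ell .
\]
The distance to $K$ is convex and $1$-Lipschitz, so
$(\EE\delta)^2/4\leq\var\delta\leq s^2$. Hence $\Vert\delta\Vert_{L^p}\leq3s$.
Also $\Vert\xi\Vert_{L^p}\leq3s$. By~\eqref{gap} and the convexity of $h$,
\[
\tfrac12(a-\ell)_+^2-\ell\xi\leq h(Y)-b\leq a\delta .
\]
When $a>2\ell$ this gives $a^2/8\leq a\delta+a\xi/2$, that is,
$a\leq8\delta+4\xi$. Taking $p=2$ we get~\eqref{tail1}. In all cases
$\vert h(Y)-b\vert\leq\ell\xi+(2\ell+8\delta+4\xi)\delta$, and taking $p=4$ we
get~\eqref{tail2}.
\end{proof}

The next lemma is the source of the contraction. It passes from the concentration
of scalar functions to that of a vector valued map, at no cost in the dimension.

\begin{lemma}\label{flatten}
Assume that $s_2(X)\leq1/12$. Let $h$ be admissible and suppose that
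$V=\nabla h(X+\Gamma)$ is centered. Then
\[
\EE\bigl\vert\EE(V\mid X)\bigr\vert^2\leq\tfrac18\,\EE\vert V\vert^2+C_0 .
\]
\end{lemma}
\begin{proof}
Let $f$ be convex and $L$-Lipschitz, and set $\bar f(g)=\EE f(X+g)$. Gaussian
integration by parts gives, for every $x$,
\[
\EE\nabla f(x+\Gamma)-\EE\nabla f(X+\Gamma)
=\EE\bigl[\bigl(f(x+\Gamma)-\bar f(\Gamma)\bigr)\Gamma\bigr].
\]
By Bessel's inequality the squared length of this vector is at most
$\EE(f(x+\Gamma)-\bar f(\Gamma))^2$. We integrate in $x$ against the law of $X$ and
use Fubini's theorem. Since $f(\cdot+g)$ is convex and $L$-Lipschitz for each $g$,
\begin{equation}\label{bessel}
\var\,\EE\bigl(\nabla f(X+\Gamma)\mid X\bigr)\leq s_2(X)^2L^2 .
\end{equation}
Now let $Y=X+\Gamma$. Conditioning on $X$ and using the Gaussian Poincar\'e
inequality, we see that $s_2(Y)^2\leq1+s_2(X)^2\leq2$. We may assume that
$\ell^2=2\EE\vert V\vert^2$ is positive, and we take $f=h_{2\ell}$. Then
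$\nabla f(Y)=V$ when $\vert V\vert\leq2\ell$, and
$\vert V-\nabla f(Y)\vert\leq2\vert V\vert$ otherwise. So
$\EE\vert V-\nabla f(Y)\vert^2\leq C$ by~\eqref{tail1}. Together
with~\eqref{bessel} this yields
\[
\EE\bigl\vert\EE(V\mid X)\bigr\vert^2=\var\,\EE(V\mid X)
\leq16\,s_2(X)^2\,\EE\vert V\vert^2+2C .\qedhere
\]
\end{proof}

We measure the failure of convex domination as follows. For centered, square
integrable $Y$ and $M$, let
\[
D(Y,M)=\inf\bigl\{\EE\vert Y-U\vert^2;\ U\preceq M\bigr\},
\]
the infimum being over all such $U$ and all their couplings with $Y$. This depends
only on the laws of $Y$ and $M$. We use two known results. Strassen's
theorem~\cite{S} states that $U\preceq M$ if and only if there is a coupling with
$\EE(M\mid U)=U$. A theorem of Gozlan and Juillet~\cite[Theorem~1.2]{GJ} states
that the infimum is attained at $U=\nabla\varphi(Y)$ for some admissible $\varphi$.
The function $h(y)=\vert y\vert^2/2-\varphi(y)$ is then admissible too, and
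\begin{equation}\label{projection}
Y-\nabla h(Y)\preceq M,\qquad\EE\nabla h(Y)=0,\qquad
\EE\vert\nabla h(Y)\vert^2=D(Y,M).
\end{equation}
We also need four elementary properties.
\begin{itemize}
\item[(a)] $D(X,M)\leq D(X+\Gamma,M)$, as one sees by conditioning on $X$. Moreover
$D(Y,M')\leq D(Y,M)$ if $M\preceq M'$.
\item[(b)] If the $Y_i$ are independent and the $M_i$ are independent, then
$D(\sum Y_i,\sum M_i)\leq\sum D(Y_i,M_i)$. Indeed, independent sums preserve the
convex order, and the errors $Y_i-U_i$ are centered.
\item[(c)] $D(Y,M')^{1/2}\leq D(Y,M)^{1/2}+\Vert M-M'\Vert_{L^2}$. To see this,
write $U=\EE(M\mid U)$ and compare it with $\EE(M'\mid U)$.
\item[(d)] If $M$ takes values in the range of an orthogonal projection $P$, so does
every $U\preceq M$, and $D(Y,M)=D(PY,M)+\EE\vert Y-PY\vert^2$.
\end{itemize}

By a \emph{conditionally Gaussian sum} we mean a finite sum
$M=\sum_jA_j^{1/2}\Gamma_j$ with the following property. For some filtration,
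$A_j\geq0$ is a bounded $\mathcal F_{j-1}$-measurable matrix, and $\Gamma_j$ is an
$\mathcal F_j$-measurable standard Gaussian vector independent of
$\mathcal F_{j-1}$. We write $[M]=\sum_jA_j$. The next lemma is Maurey's
observation, which appears in~\cite[Section~3]{EL}.

\begin{lemma}\label{maurey}
Let $M$ be a conditionally Gaussian sum, or the terminal value of a continuous
martingale starting from $0$ with total quadratic variation $[M]$. Suppose that
$[M]\leq\Sigma$ for a deterministic matrix $\Sigma$. Then
$M+(\Sigma-[M])^{1/2}\Gamma$ has the law of $\Sigma^{1/2}\Gamma$. In particular
$M\preceq\Sigma^{1/2}\Gamma$.
\end{lemma}
\begin{proof}
For $x\in\RR^n$, the variable
$\exp(i\langle x,M\rangle+\frac12\langle[M]x,x\rangle)$ is the terminal value of a
bounded martingale starting from $1$. Integrating first in $\Gamma$, we find that
the characteristic function is $\exp(-\frac12\langle\Sigma x,x\rangle)$. The last
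claim is Jensen's inequality.
\end{proof}

Here is one step of the construction. It uses the identity in law of
Lemma~\ref{maurey}, and not only the resulting inequality.

\begin{proposition}\label{step}
Let $X$ be centered with $s_2(X)\leq1/12$, let $Y=X+\Gamma$, and let $M$ be centered
and square integrable. On an extension of the space carrying $M$ there is a random
matrix $0\leq A\leq\id$ such that
\[
\EE\tr A^2\leq4D(Y,M),\qquad
D(Y,M+A^{1/2}\Gamma')\leq\tfrac18D(Y,M)+C_0 ,
\]
where $\Gamma'$ is a standard Gaussian vector independent of $(M,A)$.
\end{proposition}
\begin{proof}
Take $h$ as in~\eqref{projection} and put $V=\nabla h(Y)$, $U=Y-V$ and
$\bar V=\EE(V\mid X)$. Realize $\Gamma$ as $W_1$, where $W$ is a Brownian motion
independent of $X$. By the Clark--Ocone formula,
\[
V-\bar V=\int_0^1H_t\,dW_t,\qquad
H_t=\EE\bigl(\nabla^2h(Y)\mid X,(W_r)_{r\leq t}\bigr),
\]
and $0\leq H_t\leq\id$. Hence $U=X-\bar V+N$, where $N=\int_0^1(\id-H_t)\,dW_t$.
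Define
\[
A=\id-[N]=\int_0^1(2H_t-H_t^2)\,dt .
\]
Then $0\leq A\leq\id$, and by It\^o's isometry
\[
\EE\tr A^2\leq4\int_0^1\EE\tr H_t^2\,dt=4\,\EE\vert V-\bar V\vert^2\leq4D(Y,M).
\]
Let $\Gamma'$ be independent of $(X,W)$. Lemma~\ref{maurey}, applied conditionally
on $X$, shows that $\tilde\Gamma=N+A^{1/2}\Gamma'$ is a standard Gaussian vector
independent of $X$. Now
\[
U+A^{1/2}\Gamma'=(X+\tilde\Gamma)-\bar V ,
\]
and $X+\tilde\Gamma$ has the law of $Y$. By Lemma~\ref{flatten},
\[
D(Y,U+A^{1/2}\Gamma')\leq\EE\vert\bar V\vert^2\leq\tfrac18D(Y,M)+C_0 .
\]
It remains to transfer $A$ to the space of $M$. Since $U\preceq M$, we can realize
$U$ there with $\EE(M\mid U)=U$. We then draw $A$ from its conditional law given
$U$, using fresh randomness, so that $\EE(M\mid U,A)=U$. With an independent
$\Gamma'$ this gives $U+A^{1/2}\Gamma'\preceq M+A^{1/2}\Gamma'$, and we conclude
by (a).
\end{proof}

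Starting from $M=0$ and iterating $C\log(2n)$ times, one already obtains
Theorem~\ref{mainthm} for $m=1$. For sums we need to know that in a given direction
only a bounded number of the steps typically contribute. Proposition~\ref{step}
controls nothing but traces. We get around this by letting the directions enter the
construction at different times, according to a prescribed weight.

\begin{proposition}\label{main-tool}
Let $X$ be centered with $s_2(X)\leq1/12$, and let $\rho$ be a positive definite
matrix of trace $1$. There is a conditionally Gaussian sum $M$ such that
\[
D(X,M)\leq C,\qquad[M]\leq\id-\log\rho,\qquad
\EE\tr\exp\bigl(\log\rho+[M]\bigr)\leq C .
\]
\end{proposition}
\begin{proof}
For $j\geq0$, let $F_j$ be the span of the eigenvectors of $\rho$ with eigenvalue at
most $4^{-j}$, and let $P_j$ be the orthogonal projection onto $F_j$. Then
$F_0=\RR^n$. Let $J$ be the last index with $F_J\neq\{0\}$, and let
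$d_j=\dim F_j-\dim F_{j+1}$. We have
\begin{equation}\label{blocks}
\sum_{j=0}^J4^{-j}d_j\leq4,\qquad
\log\rho\leq\log4\,\Bigl(\id-\sum_{j=0}^JP_j\Bigr).
\end{equation}
Let $Y=X+\Gamma$ and $M_{J+1}=0$. For $j=J,J-1,\dots,0$, in this order, apply
Proposition~\ref{step} in the space $F_j$ to $P_jX$ and $M_{j+1}$. This gives a
matrix $0\leq A_j\leq P_j$. We set $M_j=M_{j+1}+A_j^{1/2}\Gamma_j$, with $\Gamma_j$
independent of everything constructed before. Then $M=M_0$ is a conditionally
Gaussian sum, and $[M]\leq\sum P_j\leq\id-\log\rho$ by~\eqref{blocks}.

Let $e_j=D(P_jY,M_{j+1})$ and $e_{J+1}=0$. Since $\mathrm{cov}(Y)\leq2\,\id$,
property (d) and Proposition~\ref{step} give
\[
e_j\leq\tfrac18e_{j+1}+C_0+2d_j,\qquad\EE\tr A_j^2\leq4e_j .
\]
Multiplying the first inequality by $4^{-j}$ and summing, we obtain
\begin{equation}\label{energy}
\sum_{j=0}^J4^{-j}e_j\leq C .
\end{equation}
In particular $D(X,M)\leq D(Y,M)\leq e_0/8+C_0\leq C$.

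We turn to the exponential moment. The matrix
$R_j=\sum_{i\geq j}(A_i-\log4\,P_i)$ is nonpositive and vanishes on $F_j^\perp$. Let
$N_j$ and $B_j$ be the restrictions to $F_j$ of $e^{R_j}$ and $e^{R_{j+1}}$
respectively. Thus $B_j$ is the direct sum of $N_{j+1}$ and an identity block of size
$d_j$, and $0\leq B_j\leq\id$. We use the Golden--Thompson inequality
$\tr e^{A+B}\leq\tr(e^Ae^B)$ in $F_j$, together with the bounds $e^a\leq1+2a$ and
$e^{2a}\leq2+6a^2$ on $[0,1]$. This gives
\begin{align*}
\tr N_j&\leq\tfrac14\tr(B_je^{A_j})
\leq\tfrac14\bigl(\tr B_j+\tr B_j^2+\tr A_j^2\bigr),\\
\tr N_j^2&\leq\tfrac1{16}\tr(B_j^2e^{2A_j})
\leq\tfrac1{16}\bigl(2\tr B_j^2+6\tr A_j^2\bigr).
\end{align*}
Hence $z_j=\EE(\tr N_j+2\tr N_j^2)$ satisfies
\[
z_j\leq\tfrac14\,\EE\bigl(\tr B_j+2\tr B_j^2\bigr)+\EE\tr A_j^2
\leq\tfrac14z_{j+1}+\tfrac34d_j+4e_j ,
\]
with $z_{J+1}=0$. So $z_0\leq\sum4^{-j}(d_j+4e_j)\leq C$ by~\eqref{blocks}
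and~\eqref{energy}. Finally $\log\rho+[M]\leq\log4\,\id+R_0$ by~\eqref{blocks}. As
the trace exponential is monotone, $\EE\tr\exp(\log\rho+[M])\leq4z_0$.
\end{proof}

\section{Proof of the main theorem}

We begin with a simple observation. Given a seminorm, let
$b=\max_{\vert x\vert=1}\Vert x\Vert$. By the definition of $D$,
\begin{equation}\label{norm-D}
\EE\Vert Y\Vert\leq\EE\Vert M\Vert+b\,D(Y,M)^{1/2}.
\end{equation}
By duality there is a unit vector $\theta$ such that
\begin{equation}\label{support}
\Vert x\Vert\geq b\,\vert\langle x,\theta\rangle\vert,\quad\forall x\in\RR^n .
\end{equation}
In particular $b\leq\sqrt{\pi/2}\,\EE\Vert\Gamma\Vert$.

The other ingredient is Lieb's theorem~\cite{Li}: for a symmetric matrix $Q$, the map
$B\mapsto\tr\exp(\log B+Q)$ is concave on positive definite matrices. Its use for
sums of random matrices is due to Tropp~\cite{Tr}. The stopping argument below
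follows~\cite{EL}, and trace exponentials are used to a similar end in~\cite{Br}.

\begin{proof}[Proof of Theorem~\ref{mainthm}]
We discard the summands with $\sigma_i=0$, which vanish, and rescale so that
$\max\sigma_i=1/204$. Let $a_i=204\,\sigma_i\leq1$ and $a=\sum a_i^2\geq1$. By
Lemma~\ref{gauges}, $s_2(X_i/a_i)\leq1/12$.

We choose independent conditionally Gaussian sums $M^1,\dots,M^m$ one after the other.
Once the laws of the first $i-1$ are fixed, define the deterministic matrices
\[
B_i=\EE\exp\Bigl(\sum_{l<i}a_l^2[M^l]\Bigr),\qquad\rho_i=B_i/\tr B_i ,
\]
and let $M^i$ be given by Proposition~\ref{main-tool} for $X_i/a_i$ and $\rho_i$. By
independence, Lieb's theorem and Jensen's inequality,
\[
\tr B_{i+1}\leq\tr B_i\cdot\EE\tr\exp\bigl(\log\rho_i+a_i^2[M^i]\bigr)
\leq(1+Ca_i^2)\tr B_i .
\]
The second step holds because $t\mapsto\tr\exp(\log\rho_i+t[M^i])$ is convex and equals
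$1$ at $t=0$. Concatenating, we get a conditionally Gaussian sum $M=\sum a_iM^i$. With
$\lambda=\Vert[M]\Vert_{op}$, and using (b) for the second inequality,
\[
\EE e^\lambda\leq\tr B_{m+1}\leq ne^{Ca},\qquad D(S,M)\leq Ca .
\]
Let $w=2Ca+4\log n$. Define $M'$ by stopping $M$ just before the first increment that
would bring the operator norm of its quadratic variation above $w$. The covariance of
each increment is predictable, so $M'$ is a conditionally Gaussian sum with
$[M']\leq w\,\id$. By Lemma~\ref{maurey}, $M'\preceq\sqrt w\,\Gamma$. Since
$\lambda\leq e^{\lambda/2}$,
\[
\EE\vert M-M'\vert^2=\EE\tr\bigl([M]-[M']\bigr)
\leq n\,\EE(\lambda;\ \lambda>w)\leq ne^{-w/2}\,\EE e^\lambda\leq1 .
\]
Properties (a) and (c) now give $D(S,\sqrt w\,\Gamma)\leq C'a$.
By~\eqref{projection}, this is~\eqref{decomposition} in our normalization.
Inequality~\eqref{main-result} follows from~\eqref{norm-D} and~\eqref{support}.
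\end{proof}

\begin{proof}[Proof of Proposition~\ref{weighted}]
Rescale so that $\sigma(X)=1/204$, and apply Proposition~\ref{main-tool} with the
diagonal matrix $\rho$ whose entries are proportional to $k^{-2}$. Then
$[M]\leq C\Sigma$, where $\Sigma$ is diagonal with entries $\log(k+1)$. By
Lemma~\ref{maurey}, $M\preceq(C\Sigma)^{1/2}\Gamma$. We conclude by
applying~\eqref{norm-D} to the seminorm $x\mapsto\Vert\sum x_kv_k\Vert$, for
which~\eqref{support} bounds $b$ by a constant times the expected seminorm of
$\Sigma^{1/2}\Gamma$.
\end{proof}

For Theorem~\ref{reverse} we exchange the roles of the two vectors. This time it is
$X$ that is averaged out, and isotropy is what makes the error contract.

\begin{proposition}\label{reverse-tool}
Let $X$ be isotropic with $s=s_4(X)<\infty$, and let $S_m$ be the sum of $m$
independent copies of $X$. Then
\[
D(\Gamma,S_m/s)\leq ne^{-cm/s^2}+Cs^2,\quad\forall m\geq0 .
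\]
\end{proposition}
\begin{proof}
Note that $s\geq1$. Let $Z=s\Gamma$ and $e_m=D(Z,S_m)$. Apply~\eqref{projection} to
$Z+X$ and $S_{m+1}$, and let $V=\nabla h(Z+X)$. By (b), $\EE\vert V\vert^2\leq e_m$. Put
\[
u(z)=\EE\nabla h(z+X),\qquad\beta=\EE\vert u(Z)\vert^2,\qquad
\delta=\EE\vert V-u(Z)\vert^2=\EE\vert V\vert^2-\beta .
\]
Conditioning on $Z$ shows that $Z-u(Z)\preceq S_{m+1}$, so $e_{m+1}\leq\beta$.

We compare $u$ with the map $q(z)=\EE\bigl(h(z+X)X\bigr)$. The coordinates of $X$ are
centered and orthonormal, so Bessel's inequality gives
$\vert\partial_lq(z)\vert^2\leq\var\partial_lh(z+X)$ for every $l$. By the Gaussian
Poincar\'e inequality,
\[
\var q(Z)\leq s^2\delta .
\]
On the other hand, $h^z(x)=h(z+x)-\langle u(z),x\rangle$ is admissible, and
$q(z)-u(z)=\EE(h^z(X)X)$ by isotropy. By Bessel's inequality and~\eqref{tail2},
\[
\vert q(z)-u(z)\vert^2\leq\var h^z(X)
\leq Cs^2\bigl(\EE\vert\nabla h(z+X)-u(z)\vert^2+s^2\bigr).
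\]
Since $u(Z)$ is centered, these two estimates give $\beta\leq C_1s^2(\delta+s^2)$. As
$\delta\leq e_m-\beta$, it follows that
\[
e_{m+1}\leq\frac{C_1s^2}{1+C_1s^2}\,(e_m+s^2).
\]
Starting from $e_0=s^2n$ we get $e_m\leq s^2ne^{-cm/s^2}+C_1s^4$. It remains to divide
by $s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{reverse}]
Let $s=s_4(X)\leq17\sigma$. Take $m=\lceil s^2\log n/c\rceil$ in
Proposition~\ref{reverse-tool}. By~\eqref{norm-D} and the triangle inequality,
\[
\EE\Vert\Gamma\Vert\leq\frac ms\,\EE\Vert X\Vert+Csb .
\]
For a unit vector $\theta$ we have $\EE\langle X,\theta\rangle^2=1$ and
$\EE\langle X,\theta\rangle^4\leq s^4$, so $\EE\vert\langle X,\theta\rangle\vert\geq s^{-2}$
by H\"older's inequality. Thus $b\leq s^2\,\EE\Vert X\Vert$ by~\eqref{support}, and the
result follows.
\end{proof}

\section{Application to Empirical Processes and to Volume}

We now prove Corollary~\ref{cor}.

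For \textit{(i)} we may assume that $\phi(0)=0$. Let
$\Vert x\Vert=\sup_{t\in T}\vert\langle x,t\rangle\vert$ and let $\varepsilon_i$ be
independent random signs. By symmetrization and the contraction principle
\cite[Lemma~6.3 and Theorem~4.12]{LT}, the left-hand side is at most
\[
\frac4m\,\EE\Bigl\Vert\sum_i\varepsilon_iX_i\Bigr\Vert
\leq\frac8m\,\EE\Bigl\Vert\sum_iX_i\Bigr\Vert .
\]
Since $m\geq\log n$, Theorem~\ref{mainthm} bounds this by $C\sigma(X)w(T)/\sqrt m$.

For \textit{(ii)} take $\phi(x)=\vert x\vert$. If $t\in T$ is orthogonal to all the
$X_i$, then the expression inside the supremum in \textit{(i)} equals
$\EE\vert\langle X,t\rangle\vert$, which is at least $\eta\vert t\vert$.

For \textit{(iii)}, a direct use of Theorem~\ref{reverse} would cost a logarithm. We
avoid it by using Proposition~\ref{reverse-tool} at all scales. Let $s=s_4(X)$. Since
$X$ is isotropic, $K-K$ contains both $K$ and $B_2^n$. For an integer $j\geq1$, apply
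the proposition with $j\lceil Cs^2\rceil$ summands. A vector dominated in the convex
order by a vector with values in a closed convex set takes its values in that set. We
therefore get a decomposition $\Gamma=U+V$ with
\[
U\in C'sj\,K,\qquad\Vert V\Vert_{L^2}\leq2^{-j}\sqrt n+C's .
\]
Let $L=Cs(K-K)$ with $C$ large enough. By Markov's inequality the symmetric convex sets
\[
K_j=jL+2^{1-j}\sqrt n\,B_2^n,\qquad j\geq1,
\]
all have Gaussian measure at least $1/2$.

Write $N(A,W)$ for the least number of translates of $W$ needed to cover $A$. If $W$ is
symmetric, convex and of Gaussian measure at least $1/2$, then
\[
N(rB_2^n,2W)\leq2e^{r^2/2}.
\]
This is the usual proof of the dual Sudakov inequality: each translate $x+W$ with
$\vert x\vert\leq r$ has Gaussian measure at least $e^{-r^2/2}/2$, and one takes a
maximal disjoint family of such translates. Let $t_j=(2/3)^j$. Since
$t_jK_{j+1}\subset(j+1)t_jL+2^{-j}\sqrt n\,B_2^n$, we obtain
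\[
N\Bigl(2^{1-j}\sqrt n\,B_2^n,\ (j+1)t_jL+2^{-j}\sqrt n\,B_2^n\Bigr)
\leq2\exp\bigl(8\,(9/16)^jn\bigr).
\]
We chain these coverings for $j=1,\dots,n$. The series $\sum(j+1)t_j$ converges, and
the last ball $2^{-n}\sqrt n\,B_2^n$ is contained in $L$. Therefore
$N(\sqrt n\,B_2^n,CL)\leq e^{Cn}$, and comparing volumes gives
$\vert L\vert^{1/n}\geq c$. By the Rogers--Shephard inequality~\cite{RS},
$\vert K-K\vert\leq4^n\vert K\vert$. Hence $\vert K\vert^{1/n}\geq c/s$, and
Lemma~\ref{gauges} completes the proof.

\end{document}
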